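\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\rd}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{Wasserstein Length of Componentwise Annealing: \\ A Short Proof without Component Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealing the components of a mixture separately can avoid costly transport between modes. Chen and Liu (2026) made this precise by bounding the Wasserstein length of the resulting path in terms of the components' Poincar\'e constants and endpoint divergences. Their proof finds an optimal velocity for each component, estimates it, and recombines the velocities. We prove the same bound, with the same constant, by differentiating one expectation and applying the Riesz representation theorem. The differentiation gives an inequality that is linear in the path, so it passes to the mixture by summation. Neither component velocities nor the structure theorem for absolutely continuous Wasserstein curves is needed, and absolute continuity becomes a conclusion. The argument also works under a weaker Poincar\'e condition, where bounding the component speeds separately can lose an exponential factor.
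\end{abstract}

\section{Introduction}

Multimodal distributions are often sampled by following a path of intermediate distributions that starts at a tractable reference. Geometric annealing is the usual choice~\citep{neal2001}, but it may shift probability between distant modes, and a flow that follows it must then have a very large velocity~\citep{mate2023,chemseddine2025}. Holding the modal weights fixed is a natural remedy, studied for simulated tempering by \citet{tawn2020}. \citet{chen2026} apply it to transport learning by annealing each component of a mixture separately. Their main geometric result, the theorem of their Section~3.2, bounds the squared Wasserstein length of this path by a weighted sum of symmetrized Kullback--Leibler (KL) divergences. That theorem is the subject of this paper.

Several works use a Poincar\'e inequality to control the cost of a single path. \citet[Lemma~3]{guo2025} bound the Wasserstein action by the Fisher--Rao action, weighted by twice the Poincar\'e constant. \citet[Theorems~1 and~2]{chemseddine2025} obtain such a bound without the factor two by solving Poisson equations in a weighted space--time Sobolev space. \citet[Proposition~6.2]{he2026} give a finite-state analogue. Applied directly to a mixture, these results involve the Poincar\'e constant of the mixture, which is large when the modes are well separated.

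\citet[Appendix~A.3]{chen2026}, whose proof is the only one we know, therefore work with the components. They first obtain a minimum-norm velocity for each component from the structure theorem for absolutely continuous curves~\citep[Theorem~8.3.1]{ambrosio2005}. They then form a spatially weighted average of these velocities, verify its continuity equation, and bound its energy by Jensen's inequality. Next, they estimate each component velocity by duality, using the fact that it lies in the closure of gradients. Finally, they integrate the variance of the log density ratio.

We instead combine the components before any velocity is introduced. For a test function $\varphi$, we differentiate the mean of $2\varphi-Ch$ along a component path, where $C$ is the Poincar\'e constant and $h$ is the log density ratio. The Poincar\'e inequality removes $h$ from the derivative, and the symmetrized KL divergence appears as the boundary term. The resulting inequalities can simply be added. Our contributions are the following.
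\begin{itemize}
    \item \textbf{A short, self-contained proof.}
    Beyond elementary integration theory and the definitions in the statement, the proof uses only the Riesz representation theorem. It assumes neither smoothness of the densities nor absolute continuity of the path.

    \item \textbf{Two by-products of the same calculation.}
    The Poincar\'e inequalities need only hold on average over the components. The bound can also be read off directly for the coupling definition of the Wasserstein distance. Neither fact is needed for the main proof.
\end{itemize}

The individual tools are known. Controlling a covariance with the score by a Poincar\'e inequality is the principle used by \citet{chemseddine2025} and \citet{chen2026}. The expression $\partial_\beta\varphi+\frac12\|\nabla\varphi\|^2$ comes from the dual formulation of dynamic transport~\citep{benamou2000,otto2000}. Producing a velocity from a bounded functional on space--time gradients is a standard device, which appears within the arguments of \citet{ambrosio2005} and \citet{chemseddine2025}. What we add is the choice of observable and the summation over components before duality.

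Section~\ref{sec:geometry} recalls the definitions. Section~\ref{sec:componentwise} states the bound and its by-products, and Section~\ref{sec:discussion} discusses the scope of the argument. Appendix~\ref{sec:proofs} contains all proofs.

\section{Geometry of probability paths}
\label{sec:geometry}

We use the same definitions as \citet[Section~2.1]{chen2026}. Write $\mathcal P_2(\R^d)$ for the probability measures with finite second moment, and let $(\rho_\beta)_{\beta\in[0,1]}$ be a weakly continuous path in this set. A Borel field $v$ \emph{generates} the path if $\partial_\beta\rho_\beta+\nabla\cdot(\rho_\beta v_\beta)=0$ in the sense of distributions, that is,
\begin{equation}\label{eq:CE}
    \int_0^1\E_{\rho_\beta}\bigl[\partial_\beta\varphi_\beta+v_\beta\cdot\nabla\varphi_\beta\bigr]\,\rd\beta=0,
    \qquad \varphi\in C_c^\infty\bigl((0,1)\times\R^d\bigr).
\end{equation}
Here $\varphi_\beta=\varphi(\beta,\cdot)$, and $\nabla$ acts on the spatial variable. The Wasserstein distance is
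\begin{equation}\label{eq:W2}
    W_2(\mu,\nu):=\inf\left\{\int_0^1\|v_\beta\|_{L^2(\rho_\beta)}\,\rd\beta:\ v\text{ generates }\rho,\ \rho_0=\mu,\ \rho_1=\nu\right\}.
\end{equation}
A path is \emph{absolutely continuous} if $W_2(\rho_s,\rho_t)\leq\int_s^tg(\beta)\,\rd\beta$ for some $g\in L^1(0,1)$ and all $s<t$. Its \emph{speed}, defined for almost every $\beta$, and its \emph{length} are then
\[
    |\dot\rho|(\beta):=\lim_{\varepsilon\to0}\frac{W_2(\rho_{\beta+\varepsilon},\rho_\beta)}{|\varepsilon|},
    \qquad
    \mathcal L(\rho):=\int_0^1|\dot\rho|(\beta)\,\rd\beta.
\]
By Lebesgue differentiation, $|\dot\rho|\leq g$ almost everywhere.

\section{Componentwise annealing}
\label{sec:componentwise}

\subsection{The fixed-weight path}

For $j=1,\ldots,J$, let $b_j$ and $p_j$ be positive probability densities on $\R^d$ with finite second moments, and let $a_j>0$ with $\sum_ja_j=1$. The component paths and the \emph{componentwise annealing path} are
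\begin{equation}\label{eq:path}
    p_\beta^j:=\frac{b_j^{1-\beta}p_j^\beta}{\int b_j^{1-\beta}p_j^\beta\,\rd x},
    \qquad
    \bar p_\beta:=\sum_{j=1}^Ja_jp_\beta^j,
    \qquad\beta\in[0,1].
\end{equation}
We write $h_j:=\log(p_j/b_j)$ and
\[
    D_j:=\KL(p_j\Vert b_j)+\KL(b_j\Vert p_j)=\E_{p_j}[h_j]-\E_{b_j}[h_j].
\]

\citet{chen2026} start from a target $p$ and a reference $b=\sum_ja_jb_j$ in $\mathcal P_2(\R^d)$, with all densities positive and $C^1$. They set $p_j=a_jb_jp/(w_jb)$, where $w_j$ is the normalizing constant. Since $b_j\leq b/a_j$ and $p_j\leq p/w_j$, their path is a special case of~\eqref{eq:path}.

\subsection{Wasserstein length of the path}

\begin{assumption}[Componentwise Poincar\'e inequality]
\label{assump:poincare}
There are constants $C_j\in(0,\infty)$ such that, for all $j$, all $\beta\in[0,1]$, and all $f\in C_c^\infty(\R^d)$,
\[
    \Var_{p_\beta^j}(f)\leq C_j\,\E_{p_\beta^j}[\|\nabla f\|^2].
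\]
\end{assumption}

\begin{theorem}[Length bound of \citealp{chen2026}]
\label{thm:length}
Let Assumption~\ref{assump:poincare} hold, and suppose that $K:=\sum_ja_jC_jD_j$ is finite. Then $\bar p$ is absolutely continuous, and
\[
    \mathcal L(\bar p)^2
    \leq\int_0^1|\dot{\bar p}|^2(\beta)\,\rd\beta
    \leq K
    =\sum_{j=1}^Ja_jC_j\bigl\{\KL(p_j\Vert b_j)+\KL(b_j\Vert p_j)\bigr\}.
\]
\end{theorem}

When $K=\infty$, the length bound is trivial. The constant cannot be improved: for $J=1$, $b_1=\mathcal N(0,I_d)$, and $p_1=\mathcal N(m,I_d)$, the path is a translation, $C_1=1$, and both sides equal $\|m\|^2$.

Appendix~\ref{prf:length} contains the proof. Differentiating $\E_{p_\beta^j}[2\varphi_\beta-C_jh_j]$ shows that every test function satisfies
\begin{equation}\label{eq:linear}
    C_jD_j+\int_0^1\E_{p_\beta^j}\bigl[2\partial_\beta\varphi_\beta+\|\nabla\varphi_\beta\|^2\bigr]\,\rd\beta\geq0.
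\end{equation}
The function in brackets does not depend on $j$. Averaging over $j$ therefore gives the same inequality for $\bar p$, with $K$ in place of $C_jD_j$. The Riesz theorem turns that inequality into a velocity field with energy at most $K$.

\subsection{Two by-products}

The proof uses the Poincar\'e inequalities only through their weighted sum, so the hypothesis can be weakened.

\begin{proposition}[Pooled Poincar\'e inequality]
\label{prop:pooled}
Theorem~\ref{thm:length} remains true if the inequalities in Assumption~\ref{assump:poincare} are replaced by
\begin{equation}\label{eq:pooled}
    \sum_{j=1}^J\frac{a_j}{C_j}\Var_{p_\beta^j}(f)\leq\E_{\bar p_\beta}[\|\nabla f\|^2],
    \qquad \beta\in[0,1],\quad f\in C_c^\infty(\R^d).
\end{equation}
For example, let $f_\pm$ be the densities of $\mathcal N(\pm\mathbf 1_d,I_d)$, and take $a_1=a_2=\frac12$, $b_1=f_-$, $p_1=\frac12(f_-+f_+)$, and $b_2=p_2=\mathcal N(0,I_d+\mathbf 1_d\mathbf 1_d^\top)$. Then $\mathcal L(\bar p)^2\leq2\sqrt e\,d(d+1)^{3/2}$.
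\end{proposition}

See Appendix~\ref{prf:pooled} for the proof. The example uses the freedom in~\eqref{eq:path} to choose each pair $(b_j,p_j)$ separately: the second component stays fixed and bridges the gap that the first must cross. \citet[Section~2.2]{chen2026} show that the first component path alone has length at least $\sqrt d\,e^{d/16}/8$. An estimate that passes through $\sum_ja_j|\dot p^j|^2$ thus gives nothing better than $d\,e^{d/8}/128$ here, whereas our bound is polynomial in $d$.

The Wasserstein distance is also commonly defined through couplings, by
\[
    \widetilde W_2(\mu,\nu)^2:=\inf\bigl\{\E\|X-Y\|^2:\ X\sim\mu,\ Y\sim\nu\bigr\}.
\]
The Benamou--Brenier theorem states that $\widetilde W_2=W_2$. A reader who prefers this definition does not need that theorem, because the same derivative bounds $\widetilde W_2$ directly.

\begin{proposition}[Coupling form]
\label{prop:coupling}
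Under the hypotheses of Theorem~\ref{thm:length}, let $M(\beta):=\sum_ja_jC_j\E_{p_\beta^j}[h_j]$. Then
\begin{equation}\label{eq:two-point}
    \widetilde W_2(\bar p_s,\bar p_t)^2\leq(t-s)\{M(t)-M(s)\},
    \qquad0\leq s<t\leq1,
\end{equation}
and the conclusions of Theorem~\ref{thm:length} hold with $\widetilde W_2$ in place of $W_2$.
\end{proposition}

The proof, in Appendix~\ref{prf:coupling}, takes $\varphi$ to be a Hopf--Lax solution, for which the bracket in~\eqref{eq:linear} vanishes. This use of Hopf--Lax solutions is due to \citet{bobkov2001} and \citet{kuwada2010}; \citet{liu2020} applies it along the heat flow under a Poincar\'e inequality.

\section{Discussion}
\label{sec:discussion}

Velocities of component paths combine through weights that depend on position and temperature, whereas inequalities such as~\eqref{eq:linear} combine through the constants $a_j$ alone. Working with the inequalities is what shortens the proof. It also shows where the fixed weights matter: if the $a_j$ varied with $\beta$, the derivative would contain the means of $\varphi_\beta$ under different components, and within-component variances cannot control their differences.

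The argument concerns the length bound only. It does not identify a separate flow for each component, so the weighted velocity of \citet{chen2026} remains the relevant construction for their training algorithm. We have not revisited their results on optimization dynamics. It would be useful to know whether overlapping components, as in Proposition~\ref{prop:pooled}, can be chosen adaptively to shorten a path in practice.

\appendix

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:length}}
\label{prf:length}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
Fix $\varphi\in C_c^\infty((0,1)\times\R^d)$ and set
\[
    G_j(\beta):=\E_{p_\beta^j}[2\varphi_\beta-C_jh_j].
\]
Since $D_j<\infty$, we have $h_j\in L^1(b_j+p_j)$. Also,
\begin{equation}\label{eq:domination}
    \min\{b_j,p_j\}\leq b_j^{1-\beta}p_j^\beta\leq(b_j+p_j)\,e^{-\min\{\beta,1-\beta\}|h_j|}.
\end{equation}
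By dominated convergence, $\bar p$ is a weakly continuous path in $\mathcal P_2(\R^d)$, and $G_j$ is continuous on $[0,1]$ and can be differentiated under the integral on $(0,1)$.

With all moments taken under $p_\beta^j$, the identity $\partial_\beta p_\beta^j=(h_j-\E[h_j])\,p_\beta^j$ gives
\begin{align}
    G_j'(\beta)
    &=2\E[\partial_\beta\varphi_\beta]+2\Cov(\varphi_\beta,h_j)-C_j\Var(h_j)\notag\\
    &\leq2\E[\partial_\beta\varphi_\beta]+C_j^{-1}\Var(\varphi_\beta)\label{eq:square}\\
    &\leq\E\bigl[2\partial_\beta\varphi_\beta+\|\nabla\varphi_\beta\|^2\bigr].\label{eq:key}
\end{align}
The first inequality is $\Var(\varphi_\beta-C_jh_j)\geq0$, and the second is Assumption~\ref{assump:poincare}. Because $\varphi_0=\varphi_1=0$, we have $G_j(1)-G_j(0)=-C_jD_j$. Integrating over $\beta$ and summing with weights $a_j$ yields
\begin{equation}\label{eq:quadratic}
    K+2\Lambda(\varphi)+\|\nabla\varphi\|_H^2\geq0,
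    \qquad
    \Lambda(\varphi):=\int_0^1\E_{\bar p_\beta}[\partial_\beta\varphi_\beta]\,\rd\beta,
\end{equation}
where $H:=L^2(\bar p_\beta(x)\,\rd x\,\rd\beta;\R^d)$.

Applying~\eqref{eq:quadratic} to all real multiples of $\varphi$ shows that $|\Lambda(\varphi)|\leq\sqrt K\,\|\nabla\varphi\|_H$. Hence $\nabla\varphi\mapsto-\Lambda(\varphi)$ is a well-defined linear functional of norm at most $\sqrt K$ on a subspace of $H$. The Riesz theorem, applied in the closure of that subspace, gives a Borel field $v$ with $\|v\|_H^2\leq K$ and $\Lambda(\varphi)+\langle v,\nabla\varphi\rangle_H=0$ for every $\varphi$. This is~\eqref{eq:CE}, so $v$ generates $\bar p$.

Restricting $(\bar p,v)$ to $[s,t]$ and rescaling time gives a competitor in~\eqref{eq:W2}, so $W_2(\bar p_s,\bar p_t)\leq\int_s^t\|v_\beta\|_{L^2(\bar p_\beta)}\,\rd\beta$. Thus $\bar p$ is absolutely continuous, and
\[
    \mathcal L(\bar p)^2\leq\int_0^1|\dot{\bar p}|^2(\beta)\,\rd\beta\leq\|v\|_H^2\leq K.\qedhere
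\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pooled}}
\label{prf:pooled}

\begin{proof}[Proof of Proposition~\ref{prop:pooled}]
Sum~\eqref{eq:square} with weights $a_j$, apply~\eqref{eq:pooled}, and integrate over $\beta$. This gives~\eqref{eq:quadratic}, and the rest of the proof is unchanged.

For the example, let $q=b_2$, $\sigma^2=d+1$, and $u=\mathbf 1_d^\top x/\sqrt d$. Cauchy--Schwarz gives $u^2\leq\sigma^2\{(u\mp\sqrt d)^2+1\}$, so
\[
    \frac{f_\pm(x)}{q(x)}=\sigma\exp\left\{\frac{u^2}{2\sigma^2}-\frac{(u\mp\sqrt d)^2}{2}\right\}\leq\sqrt e\,\sigma.
\]
We repeat two calculations from \citet{chen2026}. First, $p_\beta^1$ is proportional to $f_-^{1-\beta}(f_-+f_+)^\beta$, which lies between $f_-$ and $f_-+f_+$; hence $p_\beta^1\leq f_-+f_+$. Second, $h_1(x)-h_1(-x)=2\cdot\mathbf 1_d^\top x$, so $D_1=\frac12\E_{f_+}[h_1(X)-h_1(-X)]=d$.

The Gaussian density $q$ has Poincar\'e constant $\sigma^2$, the largest eigenvalue of its covariance. Since $p_\beta^1\leq2\sqrt e\,\sigma q$,
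\[
    \Var_{p_\beta^1}(f)\leq\E_{p_\beta^1}[(f-\E_qf)^2]\leq2\sqrt e\,\sigma\Var_q(f)\leq2\sqrt e\,\sigma^3\,\E_q[\|\nabla f\|^2].
\]
With $C_1=4\sqrt e\,\sigma^3$ and $C_2=2\sigma^2$, the left side of~\eqref{eq:pooled} is at most $\frac12\E_q[\|\nabla f\|^2]\leq\E_{\bar p_\beta}[\|\nabla f\|^2]$. As $D_2=0$, we obtain $K=2\sqrt e\,\sigma^3d$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:coupling}}
\label{prf:coupling}

\begin{proof}[Proof of Proposition~\ref{prop:coupling}]
For bounded Lipschitz $f$, let $Q_0f=f$ and $Q_rf(x)=\inf_y\{f(y)+\|x-y\|^2/(2r)\}$ for $r>0$. We use two classical facts. The function $(r,x)\mapsto Q_rf(x)$ is bounded and Lipschitz, and it satisfies $2\partial_rQ_rf+\|\nabla Q_rf\|^2=0$ almost everywhere~\citep[Section~3.3.2]{evans2010}. Kantorovich duality~\citep[Theorem~5.10]{villani2009}, in the form used by \citet{kuwada2010}, states that
\[
    \widetilde W_2(\mu,\nu)^2=2r\sup_f\bigl\{\E_\nu[Q_rf]-\E_\mu[f]\bigr\},
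    \qquad\mu,\nu\in\mathcal P_2(\R^d),\quad r>0,
\]
where the supremum is over bounded Lipschitz functions.

Define $G_j$ on $[s,t]$ as before, now with $\varphi_\beta=Q_{\beta-s}f$. By~\eqref{eq:domination}, $G_j$ is continuous on $[s,t]$ and locally Lipschitz on $(s,t)$, and~\eqref{eq:square} holds for almost every $\beta$. Because $p_\beta^j$ has a density, Assumption~\ref{assump:poincare} extends to bounded Lipschitz functions by cutoff and mollification. Thus~\eqref{eq:key} gives $G_j'\leq0$ almost everywhere. Summing $G_j(t)\leq G_j(s)$ with weights $a_j$ yields
\[
    2\bigl\{\E_{\bar p_t}[Q_{t-s}f]-\E_{\bar p_s}[f]\bigr\}\leq M(t)-M(s),
\]
and duality gives~\eqref{eq:two-point}.

The function $M$ is continuous on $[0,1]$ and $C^1$ on $(0,1)$, with $M'=\sum_ja_jC_j\Var_{p_\beta^j}(h_j)\geq0$ and $\int_0^1M'\,\rd\beta=K$. By~\eqref{eq:two-point}, $\widetilde W_2(\bar p_s,\bar p_t)\leq\frac12\int_s^t(1+M')\,\rd\beta$, so the path is absolutely continuous. Dividing~\eqref{eq:two-point} by $(t-s)^2$ and letting $t\downarrow s$ bounds its squared speed by $M'$ almost everywhere. Integration completes the proof.
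\end{proof}

\begin{thebibliography}{99}

\bibitem[Ambrosio et~al., 2005]{ambrosio2005}
Ambrosio, L., Gigli, N., and Savar\'e, G. (2005).
\newblock \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser.

\bibitem[Benamou and Brenier, 2000]{benamou2000}
Benamou, J.-D. and Brenier, Y. (2000).
\newblock A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem.
\newblock \emph{Numerische Mathematik}, 84:375--393.

\bibitem[Bobkov et~al., 2001]{bobkov2001}
Bobkov, S.~G., Gentil, I., and Ledoux, M. (2001).
\newblock Hypercontractivity of Hamilton--Jacobi equations.
\newblock \emph{Journal de Math\'ematiques Pures et Appliqu\'ees}, 80:669--696.

\bibitem[Chemseddine et~al., 2025]{chemseddine2025}
Chemseddine, J., Wald, C., Duong, R., and Steidl, G. (2025).
\newblock Neural sampling from Boltzmann densities: Fisher--Rao curves in the Wasserstein geometry.
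\newblock In \emph{International Conference on Learning Representations}. arXiv:2410.03282.

\bibitem[Chen and Liu, 2026]{chen2026}
Chen, H. and Liu, S. (2026).
\newblock Transport along local annealing paths: Wasserstein geometry and multimodal sampling.
\newblock arXiv:2611.05605.

\bibitem[Evans, 2010]{evans2010}
Evans, L.~C. (2010).
\newblock \emph{Partial Differential Equations}.
\newblock American Mathematical Society, second edition.

\bibitem[Guo et~al., 2025]{guo2025}
Guo, W., Tao, M., and Chen, Y. (2025).
\newblock Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling.
\newblock In \emph{International Conference on Learning Representations}. arXiv:2407.16936.

\bibitem[He et~al., 2026]{he2026}
He, Y., Jiang, T., Lei, Z., Wang, S., and Zhang, C. (2026).
\newblock Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework.
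\newblock arXiv:2605.05877.

\bibitem[Kuwada, 2010]{kuwada2010}
Kuwada, K. (2010).
\newblock Duality on gradient estimates and Wasserstein controls.
\newblock \emph{Journal of Functional Analysis}, 258:3758--3774.

\bibitem[Liu, 2020]{liu2020}
Liu, Y. (2020).
\newblock The Poincar\'e inequality and quadratic transportation-variance inequalities.
\newblock \emph{Electronic Journal of Probability}, 25. arXiv:1902.04196.

\bibitem[M\'at\'e and Fleuret, 2023]{mate2023}
M\'at\'e, B. and Fleuret, F. (2023).
\newblock Learning interpolations between Boltzmann densities.
\newblock \emph{Transactions on Machine Learning Research}.

\bibitem[Neal, 2001]{neal2001}
Neal, R.~M. (2001).
\newblock Annealed importance sampling.
\newblock \emph{Statistics and Computing}, 11:125--139.

\bibitem[Otto and Villani, 2000]{otto2000}
Otto, F. and Villani, C. (2000).
\newblock Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality.
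\newblock \emph{Journal of Functional Analysis}, 173:361--400.

\bibitem[Tawn et~al., 2020]{tawn2020}
Tawn, N.~G., Roberts, G.~O., and Rosenthal, J.~S. (2020).
\newblock Weight-preserving simulated tempering.
\newblock \emph{Statistics and Computing}, 30:27--41.

\bibitem[Villani, 2009]{villani2009}
Villani, C. (2009).
\newblock \emph{Optimal Transport: Old and New}.
\newblock Springer.

\end{thebibliography}

\end{document}
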